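# Parallel SGD: How much can averaging help when workers coordinate their samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers that run SGD on a shared pool of data can coordinate their samples through a common random seed, without communicating. We ask how accurate model averaging can then be. We consider strongly convex sums of $m$ convex quadratics, with $M$ workers, $T$ steps per worker and $R$ averaging steps. Samples, averaging times and a common stable step size sequence may be chosen in any way that does not depend on the data. When $m\ge4(MR+1)$, we prove that the worst-case squared error is at least of order $1/(MRT^2)$, up to a squared logarithm. A simple sampling scheme attains this rate for large $T$, when $M\ge2$ divides $m$. Under the same size condition, deterministic schedules cannot beat $1/T^2$, and averaging after every step cannot beat $1/(MT)^2$. In contrast, two workers that average once every $m$ steps reach $O(T^{-3})$ on a pool of fixed even size.

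## 1 Introduction

A standard way to parallelize stochastic gradient descent (SGD) is to give $M$ workers the same pool of data and average their models from time to time. The extremes are *one-shot averaging*, done only at the end, and *mini-batch averaging*, done after every step. Zhang, De Sa, Mitliagkas and Ré [1] proposed that, on convex problems, the benefit of frequent averaging is governed by an envelope $\beta^2\|w-w^*\|^2+\sigma^2$ on the gradient variance. On a scalar quadratic model, they showed that more averaging gives a smaller noise ball when $\beta>0$.

Their workers sample independently, as do those in the later complexity theory [2, 3]. The squared error after $T$ steps is then at best of order $1/(MT)$, however often the workers average. Independence is not forced, though: a shared seed lets the workers follow any joint sampling plan for free. How far can the error be reduced, and what is an averaging step worth once the sampling is optimal?

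The closest work concerns shuffling. For one worker on $m$ quadratics, random reshuffling has error $\tilde\Theta(T^{-2}+m^2T^{-3})$ [4, 5]. Reversing every other pass improves the second term but not the first [6]. Cha, Lee and Yun [7] prove an $\Omega(T^{-2})$ bound for arbitrary permutations, with one worker and a constant step size. Yun, Rajput and Sra [8] give tight bounds for parallel SGD with independent reshuffling, on a wider class of objectives, and improve the dependence on $M$ by synchronizing the permutations. Their rates are of order $T^{-2}$, and their lower bounds concern specific samplers. Coordination has also been studied for data-dependent orders [9] and for Langevin chains [10]. We know of no earlier lower bound that covers all couplings of the workers and counts the averaging steps.

Our results concern quadratic components and data-independent plans, as defined in Section 2.

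- We show that no plan with $R$ averaging steps beats order $1/(MRT^2\log^2(2MT))$, provided $m\ge4(MR+1)$. For deterministic plans the bound is $1/T^2$, so the shared randomness is essential.
- We give a plan with error $O(1/(MRT^2))$ for large $T$, when $M\ge2$ divides $m$. Both bounds scale as $\beta^2\sigma^2$ when $\beta$ is at most the strong convexity constant.
- We show that more averaging is not always better. For fixed $M$ and $m$ as above, both extremes are limited to $T^{-2}$, up to logarithms, under every plan. Periodic averaging reaches $T^{-3}$.

## 2 Formulation

We minimize $f=\frac1m\sum_{j=1}^mf_j$, in any dimension. Each $f_j$ is a quadratic with Hessian $0\preceq H_j\preceq LI$, and $H=\frac1m\sum_jH_j\succeq cI$. The minimizer is $w^*$, and the starting point satisfies $\|w_0-w^*\|\le D$. We use the variance model of [1]:

$$
\Delta(w)\triangleq\frac1m\sum_{j=1}^m\|\nabla f_j(w)-\nabla f(w)\|^2\le\beta^2\|w-w^*\|^2+\sigma^2 .\tag{1}
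$$

Problems with these properties are *admissible*. All parameters are positive, and $\kappa\triangleq L/c\ge6$.

**Parallelization.** All $M$ workers start at $w_0$. At step $t\in[T]$, worker $i$ performs

$$
w_i\leftarrow w_i-\alpha_t\nabla f_{j(i,t)}(w_i).
$$

After each step in a set $\mathcal T\ni T$, all models are replaced by their mean. The output is the final mean $\bar w_T$.

**Definition 1.** A *plan* is a joint distribution of the indices $j(i,t)\in[m]$, the step sizes $\alpha_t\in[0,1/L]$ and the set $\mathcal T$. It may depend on $m,c,L,\beta,\sigma,D$, but not otherwise on the components. Its *error* is the supremum of $\mathbb E\|\bar w_T-w^*\|^2$ over admissible problems.

Independent sampling, reshuffling, sharding and synchronized shuffling are all plans. The indices need not form permutations or have uniform marginals.

### 2.1 Negative results

**Example 1: Independent sampling.** Take $f_j(w)=\frac c2w^2+g_jw$, where the $g_j$ have mean $0$ and variance $\sigma^2$. Fix the step sizes and put $\pi_t=\prod_{l>t}(1-c\alpha_l)$. With independent uniform indices and $w_0=D$, the mean squared error is

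$$
\pi_0^2D^2+\frac{\sigma^2}M\sum_t\alpha_t^2\pi_t^2\ \ge\ \pi_0^2D^2+\frac{(1-\pi_0)^2\sigma^2}{c^2MT},
$$

whatever the averaging times. Coordination can reduce this error by giving all components nearly equal total weight. The next example has an error that such balancing does not remove.

**Example 2: A hyperbola that SGD cannot cross.** For $s>0$ and $\xi\in[-1,1]^m$ with $\sum_j\xi_j=0$, define on $\mathbb R^3$

$$
f_j(w)=c\Big[\tfrac12w_1^2+\tfrac32w_2^2+\tfrac32w_3^2-\xi_j\,(sw_1+w_1w_2+sw_3)\Big],\qquad w_0=(0,0,D).\tag{2}
$$

Here $w^*=0$. In the variables $x=w_1/s$ and $y=w_2/s$, a step on component $j$ with $a=c\alpha$ is

$$
x^+=x+a\big(\xi_j(1+y)-x\big),\qquad y^+=y+a(\xi_jx-3y).\tag{3}
$$

Let $Q(x,y)=(1+y)^2-x^2-1$. The optimum lies on the hyperbola $Q=0$.

**Lemma 1.** *If $0\le a\le1/6$ and $|\xi_j|\le1$, then for all real $x,y$,*

$$
Q(x^+,y^+)\le(1-3a)\,Q(x,y)-\tfrac12a^2\xi_j^2 .
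$$

A worker is therefore pushed into the region $Q<0$ and kept there, whichever components it visits. This region is not convex, so an average of workers can return to the hyperbola. For that to happen, the workers must disagree about $x$ by the right amount. Near the optimum, their disagreement depends on $\xi$ through at most $MR$ linear forms, while the push depends on all $m$ coordinates. This mismatch gives our lower bound.

**Theorem 1.** *Let $\Gamma=\sigma^2\min(\beta,c)^2/c^4$. There is an absolute constant $c_0>0$ for which the following hold.*

*(a) If $m\ge4(MR+1)$, every plan with at most $R$ averaging steps has error at least*

$$
c_0\min\Big\{D^2,\ \frac{\Gamma}{MR\,T^2\log^2(2MT)}\Big\}.
$$

*(b) If $m\ge4(MR+1)$, every deterministic plan with at most $R$ averaging steps has error at least $c_0\min\{D^2,\Gamma/T^2\}$.*

*(c) If $m\ge2M$, every plan that averages after every step has error at least $c_0\min\{D^2,\Gamma/(MT)^2\}$.*

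The proofs are in Appendix A. Some condition on $m$ is necessary, since $M=m$ workers that average after every step can run exact gradient descent.

### 2.2 A Coordinated Sampling Plan

Sampling without replacement causes a drift along $-\nabla\Delta(w^*)$. This effect is known [11, 12], and Gürbüzbalaban et al. [11] correct it using Hessians. We cancel it by sampling alone. A worker that uses the same component twice in a row drifts in the opposite direction, so we mix the two behaviors. Repeating samples is known as data echoing [13], where its purpose is to relieve the input pipeline.

Let $M\ge2$ divide $m$, and put $n=m/M$. A *plain pass* draws a fresh uniform permutation of the pool and cuts it into $n$ batches of size $M$. At step $\ell$ of the pass, worker $i$ uses element $i$ of batch $\ell$. An *echo pass* is the same, except that every worker performs each of its steps twice in a row.

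The plan runs $N=\lfloor T/(2n)\rfloor$ *blocks* of $2n$ steps. Any leftover steps come first and have step size zero.

1. Independently, each block is one echo pass with probability $p=\frac{n-1}{m-n}$, and two plain passes otherwise.
2. Block $e$ uses step size $2/(nc\tau_e)$, where $\tau_e=C_0\kappa^2+(e-\lfloor N/2\rfloor)_+$ and $C_0$ is a large absolute constant.
3. The workers average after every $\lceil N/R\rceil$ blocks, and at the end.

This uses at most $R$ averaging steps. The constant-then-decreasing step size is standard [14].

### 2.3 Coordinated Averaging Analysis

**Theorem 2.** *Let $M\ge2$ divide $m$, let $n=m/M$, and let $T\ge2n$ and $R\ge1$. For an absolute constant $C_1$, the plan above has error at most*

$$
\frac{C_1\sigma^2}{c^4MT^2}\Big(\frac{\beta^2}R+\frac{L^2n^2}T\Big)+C_1D^2\exp\Big(-\frac{T}{C_1\kappa^2n}\Big).\tag{4}
$$

*Without echo passes ($p=0$), the bound holds with $\beta^2/R$ replaced by $\beta^2/R+\beta^2/M$. With $p=0$ and averaging after every step, it holds with $\beta^2/R$ replaced by $\beta^2/M$.*

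The proof is in Appendix B. The last case is the familiar reshuffling rate, and it shows that Theorem 1(c) is tight for large $T$ when $\beta\le c$. Combining the two theorems gives the following.

**Corollary 1.** *Let $M\ge2$ divide $m$, with $m\ge4(MR+1)$ and $\beta\le c$. Put*

$$
\mathcal E=\frac{\beta^2\sigma^2}{c^4MRT^2}.
$$

*Suppose that $T\ge R(Ln/\beta)^2$ and $\mathcal E\le D^2\le\mathcal E\,e^{T/(C_1\kappa^2n)}$, as is true for all large $T$. Then the least error of a plan with at most $R$ averaging steps lies between $c_0\mathcal E/\log^2(2MT)$ and $3C_1\mathcal E$.*

**Corollary 2.** *Fix the problem parameters, $M\ge2$, and a multiple $m\ge4(M+1)$ of $M$. As $T\to\infty$, every one-shot plan has error $\Omega(T^{-2}\log^{-2}T)$, and every mini-batch plan has error $\Omega(T^{-2})$. The plan of Section 2.2 with $R=N$ has error $O(T^{-3})$.*

**Discussion.** In the range of Corollary 1, workers and averaging steps are interchangeable up to logarithms: only their product matters. The leading term is proportional to $\beta^2$, which agrees with the observation in [1] that averaging frequency is irrelevant when all Hessians are equal. For $R\le M$, ordinary reshuffling and sharding already attains the rate. Echo passes extend it to $R\gg M$, where it is out of reach of every mini-batch plan.

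The corollary does not require each worker to traverse the pool. For example, with the other parameters fixed and $m$ large, it applies to $R=1$, $M\approx m^{0.9}$ and $T\approx m^{0.3}$. A single average then improves on independent sampling by a factor of order $T$.

## 3 Conclusions

For quadratic components and long runs, we determined up to a squared logarithm how much coordinated sampling can improve model averaging, under the conditions of Corollary 1. The rate improves from $1/(MT)$ to $1/(MRT^2)$. Besides reducing variance, averaging takes the model to points that no ordering of single SGD steps can reach.

The lower bounds concern plain SGD steps with the final average as output. They do not cover momentum, iterate averaging, variance reduction or data-dependent orders. We leave open whether the logarithm in Theorem 1(a) is needed, and what the optimal rate is when $MR\gg m$.

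## A Proofs of Lemma 1 and Theorem 1

We use two classical facts.

- **Borsuk–Ulam** [15, Section 5.3]. Let $X=-X$ be a $(k-1)$-connected subset of $\mathbb R^m\setminus\{0\}$. Every continuous odd map $X\to\mathbb R^k$ has a zero.
- **Bernstein's inequality.** A real polynomial $q$ of degree at most $J$ satisfies $|q'(0)|\le J\max_{[-1,1]}|q|$.

The symbol $\gtrsim$ hides absolute constants, and $\|\cdot\|_2$ is the root mean square of a random variable or vector.

### A.1 Proof of Lemma 1

Write $\xi=\xi_j$. Expanding (3), the terms of order $a\xi$ cancel, and

$$
Q(x^+,y^+)-(1-3a)Q(x,y)=-a(x^2+3y^2)+a^2(\xi x-3y)^2-a^2(\xi+\xi y-x)^2 .
$$

We have $(\xi+\xi y-x)^2\ge\xi^2/2-(\xi y-x)^2$. By Cauchy–Schwarz,

$$
(\xi x-3y)^2\le4(x^2+3y^2),\qquad(\xi y-x)^2\le2(x^2+3y^2).
$$

The difference is therefore at most $-a(1-6a)(x^2+3y^2)-a^2\xi^2/2$. ∎

### A.2 Setup

Let $b=\frac14\min(1,\beta/c)$. Problem (2) has $H\succeq cI$ and $0\preceq H_j\preceq4cI$, and

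$$
\Delta(w)\le c^2\|\xi\|_\infty^2\big((s+w_2)^2+w_1^2+s^2\big)\le c^2\|\xi\|_\infty^2\,(3s^2+2\|w\|^2).
$$

It is thus admissible whenever

$$
\textstyle\sum_j\xi_j=0,\qquad\|\xi\|_\infty\le b,\qquad s\|\xi\|_\infty\le\sigma/(2c).\tag{5}
$$

Unless stated otherwise we take $s=\sigma/(2cb)$, so that $s^2b^4=\Gamma/64$. We write $\epsilon^2$ for the error of the plan.

Fix a realization of the plan. Put $a_t=c\alpha_t\le1/6$ and $\Pi_t=\prod_{l>t}(1-3a_l)$, and define

$$
\omega_j=\frac1M\sum_{(i,t):\,j(i,t)=j}3a_t\Pi_t,\qquad d_j=\frac1M\sum_{(i,t):\,j(i,t)=j}a_t^2\Pi_t .
$$

Telescoping gives $\sum_j\omega_j=1-\Pi_0$. Since $\Pi_t\le1$, Cauchy–Schwarz gives

$$
\Big(\sum_{j\in\mathcal J}\omega_j\Big)^2\le9T\sum_{j\in\mathcal J}d_j\qquad\text{for all }\mathcal J\subseteq[m].\tag{6}
$$

All components have the same curvature in the third coordinate, so the third coordinate of the output is

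$$
D\Pi_0+\tfrac s3\langle\omega,\xi\rangle.\tag{7}
$$

Recursion (3) is defined for every $\xi$, whether or not its entries sum to zero. Let $x_{it}(\xi)$ be the value of $x$ at worker $i$ after step $t$, before any averaging at that time. Let $\bar y_T(\xi)$ be the final mean of $y$. These are polynomials in $\xi$ that vanish at $0$. The recursion is invariant under $(\xi,x,y)\mapsto(-\xi,-x,y)$, so $x_{it}$ is odd and $\bar y_T$ is even.

We track the mean of $Q$ over the workers, which starts at $0$. Lemma 1 controls it during SGD steps. At an averaging step, Jensen's inequality gives

$$
\max\{Q(\bar x,\bar y),\,2\bar y\}\le(1+\bar y)^2-1\le\frac1M\sum_i\big(Q(x_i,y_i)+x_i^2\big).
$$

Unrolling, we find that for all $\xi\in[-1,1]^m$,

$$
2\bar y_T(\xi)\le\frac1M\sum_{t\in\mathcal T}\sum_{i}x_{it}(\xi)^2-\frac12\sum_jd_j\xi_j^2.\tag{8}
$$

**Three cases.** For parts (a) and (b), let $k=MR+1\le m/4$. Let $\mathcal S$ index the $k$ largest values of $d_j$, and put $\delta=\sum_{j\notin\mathcal S}d_j$. Let $P=I-\mathbf 1\mathbf 1^\top/m$. At least one of the following holds:

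$$
\text{(i) }\ \Pi_0>\tfrac12,\qquad\text{(ii) }\ \langle\omega,P\mathbf 1_{\mathcal S}\rangle\ge\tfrac18,\qquad\text{(iii) }\ \delta\ge\tfrac1{144T}.
$$

Indeed, if (i) fails, then $\omega$ has total mass at least $1/2$. If $\mathcal S$ carries at least half of this mass, then (ii) follows from $k/m\le1/4$. Otherwise the complement of $\mathcal S$ has mass at least $1/4$, and (6) gives (iii).

### A.3 Deterministic plans: part (b)

In case (i), take $\xi=0$. By (7), $\epsilon\ge D/2$.

In case (ii), take $\xi=bP\mathbf 1_{\mathcal S}$. By (7), $\epsilon\ge sb/24$, so $\epsilon^2\gtrsim\Gamma$.

In case (iii), let $X$ be the union of the $k$-dimensional faces of $[-b,b]^m$. It is symmetric and avoids $0$. As the $k$-skeleton of a contractible cell complex, it is $(k-1)$-connected. The map

$$
\xi\mapsto\Big(\sum_j\xi_j,\ \big(x_{it}(\xi)\big)_{i\in[M],\,t\in\mathcal T}\Big)
$$

is continuous and odd, and has at most $k$ coordinates. Hence it vanishes at some $\xi\in X$.

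This $\xi$ satisfies (5), and at least $m-k$ of its entries equal $\pm b$. By (8), $\bar y_T\le-b^2\delta/4$. Therefore $\epsilon^2\ge s^2b^4\delta^2/16\gtrsim\Gamma/T^2$. ∎

### A.4 Randomized plans: part (a)

Let $\eta_1,\dots,\eta_m$ be independent of each other and of the plan. Each takes the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Their first four moments are those of $N(0,1/3)$, so for every symmetric matrix $A$,

$$
\mathbb E(\eta^\top A\eta)^2=\tfrac19\big((\operatorname{tr}A)^2+2\|A\|_F^2\big).\tag{9}
$$

Set $\xi=\frac b2P\eta$, which satisfies (5).

One of the three cases has probability at least $1/3$ under the plan. Given the plan, the mean square of (7) is $D^2\Pi_0^2+s^2b^2\|P\omega\|^2/108$. Case (i) thus gives $\epsilon^2\gtrsim D^2$. In case (ii) we have $\|P\omega\|^2\ge1/(64k)$, which gives $\epsilon^2\gtrsim\Gamma/k$. From now on, suppose that (iii) has probability at least $1/3$.

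**The quadratic term is large.** Fix the plan. Let $Y$ be the quadratic part of the polynomial $\bar y_T$, and $X_{it}$ the linear part of $x_{it}$. The subspace

$$
U=\{u:\ \mathbf 1^\top u=0,\ X_{it}(u)=0\text{ for all }i\in[M],\ t\in\mathcal T\}
$$

has codimension at most $k$. For $u\in U$, apply (8) to $\theta u$, divide by $\theta^2$, and let $\theta\to0$. This gives $-4Y(u)\ge\sum_jd_ju_j^2$.

Define the symmetric matrix $A$ by $u^\top Au=-4Y(Pu)$, and let $P_U$ be the orthogonal projection onto $U$. The diagonal entries of $P_U$ lie in $[0,1]$ and sum to at least $m-k$. Summing the last inequality over an orthonormal basis of $U$, we get

$$
\delta\le\sum_jd_j(P_U)_{jj}\le\operatorname{tr}(P_UA)=\operatorname{tr}A-\operatorname{tr}\big((I-P_U)A\big)\le|\operatorname{tr}A|+\sqrt k\,\|A\|_F .
$$

Hence $(\operatorname{tr}A)^2+\|A\|_F^2\ge\delta^2/(k+1)$. Now $Y(\xi)=-\frac{b^2}{16}\eta^\top A\eta$. Using (9) and averaging over the plan,

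$$
\|Y(\xi)\|_2\ge\frac{c_1b^2}{T\sqrt k}\tag{10}
$$

for an absolute constant $c_1>0$.

**Higher-order terms cannot hide it.** Let $\psi(\theta)=\bar y_T(\theta\xi)/\theta$. This is a random odd polynomial of degree at most $T$, with $\psi'(0)=Y(\xi)$.

For $0<\theta\le1$, the parameters $(\theta\xi,s/\theta)$ satisfy (5). The second coordinate of the output on that problem is $s\psi(\theta)$. By oddness,

$$
\|\psi(\theta)\|_2\le\epsilon/s\qquad\text{for all }\theta\in[-1,1].
$$

Next let $\theta$ be complex with $|\theta|=2$, so that $|\theta\xi_j|\le2b\le1/2$. Recursion (3) gives

$$
\|(x^+,y^+)\|\le(1-a)\|(x,y)\|+2ab\big(1+\|(x,y)\|\big),\qquad|y^+|\le(1-3a)|y|+2ab|x| .
$$

The bounds $\|(x,y)\|\le4b$ and $|y|\le8b^2/3$ are thus preserved by SGD steps. Averaging preserves them too. It follows that $|\psi(\theta)|\le2b^2$ on $|\theta|=2$.

Consider the deterministic polynomial

$$
\Psi(\theta)=\mathbb E[Y(\xi)\psi(\theta)]\,/\,\|Y(\xi)\|_2 .
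$$

It has $\Psi'(0)=\|Y(\xi)\|_2$, and it is bounded by $\epsilon/s$ on $[-1,1]$ and by $2b^2$ on $|\theta|=2$. By Cauchy's estimate, its $l$-th coefficient is at most $2b^22^{-l}$ in absolute value. Applying Bernstein's inequality to its truncation at degree $J\ge1$ gives

$$
\|Y(\xi)\|_2\le J\big(\epsilon/s+2b^22^{-J}\big).
$$

Choose $J=O(\log(kT))$ such that $2J2^{-J}\le c_1/(2T\sqrt k)$. Then (10) yields

$$
\epsilon\ge\frac{c_1sb^2}{2JT\sqrt k}.
$$

We may assume $R\le T$, so that $k\le2MR$ and $J=O(\log(2MT))$. Squaring proves the claim. ∎

### A.5 Mini-batch plans: part (c)

If $\Pi_0>1/2$ with probability at least $1/2$, then $\xi=0$ gives $\epsilon^2\ge D^2/8$. Otherwise, draw $\xi$ as in A.4.

The common iterate follows (3) with $\xi_j$ replaced by $\langle\mu_t,\xi\rangle$, where $\mu_t$ is the empirical distribution of the $M$ indices at step $t$. By Lemma 1, its final value satisfies

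$$
-Q\ge\tfrac12\sum_ta_t^2\Pi_t\langle\mu_t,\xi\rangle^2 .
$$

Since $\|\mu_t\|^2\ge1/M$ and $m\ge2M$,

$$
\mathbb E_\eta\langle\mu_t,\xi\rangle^2=\frac{b^2}{12}\Big(\|\mu_t\|^2-\frac1m\Big)\ge\frac{b^2}{24M}.
$$

When $\Pi_0\le1/2$, inequality (6) gives $\sum_ta_t^2\Pi_t\ge1/(36T)$. Finally, $-Q\le x^2+2|y|$. Together these give

$$
(\epsilon/s)^2+2\epsilon/s\ge\mathbb E[-Q]\ge\frac{b^2}{3456\,MT}.
$$

The right side is below $1$, so $\epsilon\gtrsim sb^2/(MT)$. ∎

## B Proof of Theorem 2

Translate and rescale so that $w^*=0$ and $L=1$. Write $\nabla f_j(w)=H_jw+g_j$ and $\tilde H_j=H_j-H$, so that $\sum_jg_j=0$ and $\|\tilde H_j\|\le1$. Evaluating (1) at $0$ and along rays to infinity gives

$$
\frac1m\sum_j\|g_j\|^2\le\sigma^2,\qquad\frac1m\sum_j\|\tilde H_ju\|^2\le\beta^2\|u\|^2 .
$$

Put $\gamma=\frac1m\sum_jH_jg_j=\frac1m\sum_j\tilde H_jg_j=\frac12\nabla\Delta(0)$. By Cauchy–Schwarz, $\|\gamma\|\le\beta\sigma$.

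Below, $C$ denotes absolute constants that do not depend on $C_0$. For a block with step size $\alpha$, put $h=2n\alpha\le4c/C_0$. Taking $C_0$ large, we may absorb any term $Ch^2$ into a small multiple of $ch$.

We repeatedly use one fact about sampling without replacement. Let $j_1,\dots,j_l$ be drawn without replacement from a set of size $q\ge2$. Let $\nu_1,\dots,\nu_l$ be fixed vector-valued functions with mean zero on that set. Then

$$
\mathbb E\Big\|\sum_t\nu_t(j_t)\Big\|^2=\frac q{q-1}\sum_t\mathbb E\|\nu_t(j_1)\|^2-\frac1{q-1}\mathbb E\Big\|\sum_t\nu_t(j_1)\Big\|^2\le2\sum_t\mathbb E\|\nu_t(j_1)\|^2.\tag{11}
$$

This follows from $\mathbb E\langle\nu_t(j_t),\nu_{t'}(j_{t'})\rangle=-\mathbb E\langle\nu_t(j_1),\nu_{t'}(j_1)\rangle/(q-1)$ for $t\ne t'$.

At the start of a block, let $\bar w$ be the mean of the workers and $z_i=w_i-\bar w$. Define

$$
V=\mathbb E\|\bar w\|^2,\qquad S=\frac1M\sum_i\mathbb E\|z_i\|^2,\qquad W=V+S=\frac1M\sum_i\mathbb E\|w_i\|^2 .
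$$

A superscript $+$ marks values at the end of the block. An averaging step preserves $V$ and sets $S$ to zero.

### B.1 One worker

Suppose a worker starts the block at a fixed point $x$. Write its position after $t\le2n$ steps as $x_t+\varepsilon_t$, where $x_t=(I-\alpha H)^tx$. Then

$$
\varepsilon_t=(I-\alpha H_{j_t})\varepsilon_{t-1}-\alpha\nu_t(j_t),\qquad\nu_t(j)=\tilde H_jx_{t-1}+g_j .
$$

Let $\Sigma_t=\sum_{l\le t}\nu_l(j_l)$. Apply (11) to each pass, grouping repeated steps in an echo pass. For either type of block, this gives $\mathbb E\|\Sigma_t\|^2\le Cn(\sigma^2+\|x\|^2)$.

We now sum by parts, as is usual in analyses of shuffling [5]:

$$
\varepsilon_t+\alpha\Sigma_t=(I-\alpha H_{j_t})(\varepsilon_{t-1}+\alpha\Sigma_{t-1})+\alpha^2H_{j_t}\Sigma_{t-1}.
$$

Since $\|I-\alpha H_j\|\le1$, we obtain $\|\varepsilon_t\|_2\le\alpha(1+h)\max_l\|\Sigma_l\|_2$. Hence

$$
\mathbb E\|\varepsilon_t\|^2\le\frac{Ch^2}n(\sigma^2+\|x\|^2).\tag{12}
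$$

The worker's expected final position is an affine function $Kx+k_0$, the same for all workers. Every index is marginally uniform. Expanding the product of the steps therefore gives

$$
\|K-(I-hH)\|\le e^h-1-h\le h^2,\qquad\|k_0\|\le h^2\sigma .
$$

For the second bound, the term $-\alpha\sum_tg_{j_t}$ has mean zero, and the remainder has norm at most $\alpha h\sum_t\|g_{j_t}\|$.

The variance of the final position is bounded by (12). Adding the squared mean gives

$$
W^+\le(1-2ch+Ch^2)W+Ch^2\sigma^2\le(1-ch)W+ch\,\sigma^2.\tag{13}
$$

The spread about the new mean is at most the spread about $K\bar w+k_0$, so

$$
S^+\le(1-ch)S+\frac{Ch^2}n(\sigma^2+W).\tag{14}
$$

By linearity, the output is the sum of two runs with the same indices. The first has all $g_j=0$, and the second has $w_0=0$. By (13) with $\sigma=0$, the first has mean square at most

$$
D^2\prod_e(1-ch_e)\le CD^2\exp\big(-2N/(C_0\kappa^2)\big).
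$$

This gives the last term of (4). It remains to treat the case $w_0=0$. There, (13) shows that $S\le W\le\sigma^2$ at the start of every block.

### B.2 The mean of the workers

Call a step of a plain pass a *move* with $r=1$, and a doubled step of an echo pass a move with $r=2$. A move on component $j$ is the map $w\mapsto A_jw+u_j$, where

$$
A_j=(I-\alpha H_j)^r,\qquad u_j=-r\alpha g_j+(r-1)\alpha^2H_jg_j .
$$

A subscript $B$ denotes the average over a batch $B$. Suppose that, just before a move, the workers have mean $\bar w'$ and deviations $z_i'$. Their mean after the move is

$$
A_B\bar w'+u_B+\zeta,\qquad\zeta=\frac1M\sum_i(A_{j_i}-A_B)z_i' .
$$

Let $\mathcal F$ record the earlier blocks, the type of the current block, and its batches as unordered sets. Given $\mathcal F$, each batch is dealt to the workers by an independent uniform bijection. The vectors $\zeta$ are therefore martingale differences given $\mathcal F$.

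Let $w\mapsto\mathbf Aw+\mathbf u$ be the composition of the maps $w\mapsto A_Bw+u_B$ over the block. Each $A_B$ is $\mathcal F$-measurable and has norm at most $1$. Thus

$$
V^+\le\mathbb E\|\mathbf A\bar w+\mathbf u\|^2+\mathbb E\sum_{\text{moves}}\|\zeta\|^2.\tag{15}
$$

To bound the last sum, condition on the type of the block. Applying (11) within a batch gives

$$
\mathbb E\|\zeta\|^2\le\frac2{M^3}\,\mathbb E\sum_i\sum_{j\in B}\|(A_j-A_B)z_i'\|^2 .
$$

After $t$ steps of the block, $z_i'=(I-\alpha H)^tz_i+(\varepsilon_{it}-\bar\varepsilon_t)$. The first part is independent of $B$. For a fixed vector $u$,

$$
\mathbb E\frac1M\sum_{j\in B}\|(A_j-A_B)u\|^2\le\frac1m\sum_j\|(A_j-I+r\alpha H)u\|^2\le C\alpha^2(\beta^2+\alpha^2)\|u\|^2 .
$$

For the second part, we use $\|A_j-A_B\|\le2\alpha$ and (12). There are at most $2n$ moves, and $S\le W\le\sigma^2$. We conclude that

$$
\mathbb E\sum_{\text{moves}}\|\zeta\|^2\le\frac{Ch^2}m\big(\beta^2S+h^2\sigma^2\big).\tag{16}
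$$

### B.3 Cancelling the drift

**Lemma 2.** *For $p=(n-1)/(m-n)$,*

$$
\|\mathbf u\|_2\le\frac{Ch^2\sigma}{\sqrt m},\qquad\|\mathbb E\mathbf u\|\le\frac{Ch^3\sigma}{\sqrt m}.
$$

*For $p=0$, the same holds with $h^2\beta\sigma/m$ added to the second bound.*

*Proof.* Consider one pass of type $r$, with batches $B_1,\dots,B_n$. Let $v_0=0$ and $v_\ell=A_{B_\ell}v_{\ell-1}+u_{B_\ell}$. Put $G_\ell=\sum_{l\le\ell}g_{B_l}$. Then $G_n=0$, and (11) gives $\|G_\ell\|_2\le\sigma\sqrt{2n/M}$. Direct substitution shows that

$$
v_\ell+r\alpha G_\ell=A_{B_\ell}(v_{\ell-1}+r\alpha G_{\ell-1})+F_\ell,
$$

where

$$
F_\ell=r\alpha(I-A_{B_\ell})G_{\ell-1}+(r-1)\alpha^2(Hg)_{B_\ell}
$$

and $(Hg)_B$ is the batch average of $H_jg_j$. Hence $v_n=\sum_\ell A_{B_n}\cdots A_{B_{\ell+1}}F_\ell$.

Let $\lambda_r=h^2\sigma\big(m^{-1/2}+(r-1)/n\big)$. Since $\|I-A_B\|\le r\alpha$ and $\|(Hg)_B\|_2\le\sigma$,

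$$
\|v_n\|_2\le\sum_\ell\|F_\ell\|_2\le C\lambda_r .
$$

Each product $A_{B_n}\cdots A_{B_{\ell+1}}$ is within $h$ of $I$, and $I-A_B$ is within $\alpha^2$ of $r\alpha H_B$. So, up to an error of root mean square $Ch\lambda_r$, the vector $v_n$ equals

$$
\alpha^2\sum_\ell\big(r^2H_{B_\ell}G_{\ell-1}+(r-1)(Hg)_{B_\ell}\big).
$$

Indices $j,j'$ at distinct positions of a uniform permutation satisfy $\mathbb E[H_jg_{j'}]=-\gamma/(m-1)$. With $\phi=(n-1)/(m-1)$, the last display therefore has mean

$$
n\alpha^2\big(r-1-r^2\phi/2\big)\gamma .
$$

For an echo block, $\mathbf u=v_n$. For two plain passes, $\mathbf u$ is the sum of their two vectors $v_n$, up to a further error $Ch\lambda_1$. Using $p\le2n/m$, we get

$$
\|\mathbf u\|_2^2\le C(\lambda_1^2+p\lambda_2^2)\le Ch^4\sigma^2/m .
$$

Likewise, up to an error $Ch(\lambda_1+p\lambda_2)\le Ch^3\sigma/\sqrt m$, the mean of $\mathbf u$ is

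$$
n\alpha^2\big[-(1-p)\phi+p(1-2\phi)\big]\gamma=n\alpha^2\big[p(1-\phi)-\phi\big]\gamma .
$$

This vanishes at $p=\phi/(1-\phi)=(n-1)/(m-n)$. At $p=0$ its norm is at most $h^2\beta\sigma/m$, because $\phi\le1/M$. ∎

Every component is used exactly twice in a block, so $\|\mathbf A-(I-hH)\|\le h^2$ always. The pair $(\mathbf A,\mathbf u)$ is independent of $\bar w$. Given $\bar w$, Lemma 2 yields

$$
2\,\mathbb E\langle\mathbf A\bar w,\mathbf u\rangle\le2\|\bar w\|\big(\|\mathbb E\mathbf u\|+h^2\|\mathbf u\|_2\big)\le h^2\|\bar w\|^2+Ch^4\sigma^2/m .
$$

Combining this with (15) and (16),

$$
V^+\le(1-ch)V+\frac{Ch^4\sigma^2}m+\frac{Ch^2\beta^2}m\,S.\tag{17}
$$

When $p=0$, the cross term has the additional part

$$
\frac{2\|\bar w\|h^2\beta\sigma}m\le\frac{ch}2\|\bar w\|^2+\frac{2h^3\beta^2\sigma^2}{cm^2}.
$$

Since $\|\mathbf A\|^2\le1-2ch+Ch^2$, inequality (17) then holds with $2h^3\beta^2\sigma^2/(cm^2)$ added.

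### B.4 Summing over the blocks

The sequence $h_e=4/(c\tau_e)$ is nonincreasing. Let $\Lambda_e=\prod_{l>e}(1-ch_l)$. From $1-4/\tau\le(1-1/\tau)^4$ we get $\Lambda_e\le(\tau_e/\tau_N)^4$. As $\tau_N\ge N/2$,

$$
h_e^q\Lambda_e\le h_N^q\le\Big(\frac8{cN}\Big)^q\qquad\text{for }q=3,4.\tag{18}
$$

The spread is zero after each averaging step. By (14), at the start of block $e$ it satisfies

$$
S_e\le\frac{C\sigma^2}n\sum_lh_l^2\prod_{l<l'<e}(1-ch_{l'}),
$$

where $l$ ranges over the blocks since the last averaging step. Each $l$ appears for at most $\lceil N/R\rceil-1\le N/R$ values of $e$. For these values, $h_e\le h_l$ and $\Lambda_e\prod_{l<l'<e}(1-ch_{l'})\le2\Lambda_l$.

Unrolling (17) from $V=0$ and applying (18), we obtain

$$
\mathbb E\|\bar w_T\|^2\le\frac{C\sigma^2}m\Big(1+\frac{\beta^2N}{nR}\Big)\sum_eh_e^4\Lambda_e\le\frac{C\sigma^2}{c^4}\Big(\frac1{mN^3}+\frac{\beta^2}{mnRN^2}\Big).
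$$

Substituting $m=nM$ and $N\ge T/(4n)$, and restoring $L$, gives (4).

For $p=0$, the extra term in (17) contributes at most

$$
\frac{2\beta^2\sigma^2}{cm^2}\sum_eh_e^3\Lambda_e\le\frac{C\beta^2\sigma^2}{c^4M^2T^2}.
$$

Finally, suppose that $p=0$ and the workers average after every step. Then $\bar w^+=\mathbf A\bar w+\mathbf u$ exactly. Inequality (17) holds from any starting point, with this extra term and without the term in $S$. Unrolling it proves the last statement of the theorem. ∎
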